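# Universality and the Hardness of Sustainability in Resource Consumption Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of agents who harvest a logistic resource while imitating their neighbors. The model is known to be globally stable when social influence is exactly balanced, and a sufficient condition for its sustainability is known. We prove that deciding sustainability is PSPACE-hard. Here sustainability means that the stock, from a given initial state, stays in a given window up to a horizon written in binary. Hardness holds for networks whose equilibrium is locally exponentially stable and whose parameters lie within any fixed relative tolerance of a globally stable network of identical agents. This class is also dynamically universal. With enough agents, every smooth flow on a closed manifold occurs on an attracting invariant manifold, up to a small error, a rescaling of time, and one additional rotating phase.

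## I. Introduction

Whether a community can maintain a shared resource depends on how its members influence one another [1]. Manzoor, Rovenskaya and Muhammad [2] modeled this dependence by coupling a logistic resource to agents who respond to the stock and to their neighbors' consumption. Stability results followed for two agents [3], for leaderless networks [4], and for networks obeying a balance condition [5]. Hale, Ruf, Manzoor and Muhammad [5] also separated sustainability from stability. They defined it by confining the stock and its rate of change to a window, gave a sufficient condition, and pointed to a full characterization of sustainable communities as an open problem.

Such a characterization might seem within reach, since the agents are linear and the model has only one scalar nonlinearity. In this paper we show that, for the definition in [5], no efficiently checkable characterization exists unless NP = PSPACE.

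Our two contributions concern networks that have a locally exponentially stable equilibrium and are within a prescribed relative tolerance of a globally stable network of identical agents. The number of agents is unrestricted. Theorem 1 shows that deciding sustainability from a given initial state is PSPACE-hard in this class, when the window and a binary horizon are part of the input. Theorem 2 shows that the class approximately reproduces every smooth flow on a closed manifold, slowed down and accompanied by one rotating phase. In both results the stock stays below carrying capacity and all efforts stay positive on the trajectories concerned.

Universality in ecology goes back to Smale [6]. The closest results are those for Lotka–Volterra systems [7], replicator dynamics [8] and recurrent neural networks [9], and we share their strategy of approximating a target field inside a larger system. Those models have many nonlinear units and a free interaction matrix. Emulating many units by one, through time slots, is an idea from delay-based computing [10], [11], where time-dependent inputs or gains impose the slots. PSPACE-hardness is known for finite stochastic models of evolution [12] and for general robust dynamical systems [13]. We simulate machines by Branicky's two-register method [14].

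The difficulty here is that the system is autonomous, all of its parameters are positive, and its agents are nearly identical. We arrange them on a ring, so that waves of imitation store the history of the stock. Two waves create a regular sequence of booms without destabilizing the equilibrium. The remaining waves let each boom affect the later ones. A suitable choice of boom times then turns this translation-invariant interaction into an arbitrary one.

Section II recalls the model. Section III constructs the networks and derives their slow dynamics. Section IV proves hardness, and Section V proves universality. Section VI discusses the results, and Section VII concludes.

## II. Background and Network Model

The stock $x>0$, measured relative to carrying capacity, and the efforts $y_1,\dots,y_n$ obey

$$\dot x=(1-x)x-x\sum_i y_i,\qquad \dot y_i=b_i\Big(\alpha_i(x-\rho_i)+\nu_i\sum_j\omega_{ij}(y_j-y_i)\Big).\tag{1}$$

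Agent $i$ has sensitivity $b_i>0$, scarcity threshold $\rho_i>0$, and ecological and social weights $\alpha_i,\nu_i>0$ with sum one. The ties satisfy $\omega_{ij}\ge0$, $\omega_{ii}=0$ and $\sum_j\omega_{ij}=1$.

We need only a common threshold $\rho_i=\rho\in(0,1)$. Put $v=\ln(x/\rho)$, $w_i=y_i-(1-\rho)/n$ and $\phi=e^v-1$. Then

$$\dot v=-\rho\phi-\mathbf 1^Tw,\qquad \dot w=a\phi+Qw,\tag{2}$$

where $a_i=\rho b_i\alpha_i$, $Q_{ij}=b_i\nu_i\omega_{ij}$ for $i\ne j$, and $Q\mathbf 1=0$. Conversely, any positive vector $a$ and any $Q$ with positive off-diagonal entries and zero row sums arise from

$$b_i=a_i/\rho+|Q_{ii}|,\qquad \nu_i=|Q_{ii}|/b_i,\qquad \omega_{ij}=Q_{ij}/|Q_{ii}|\quad(i\ne j).$$

**Definition 1** ([5])**.** A trajectory is *sustainable* over $[0,t_{\max}]$ if $(v,\dot v)$ stays in the window $[v_{\min},v_{\max}]\times[d_{\min},d_{\max}]$ throughout that interval. △

The global stability theorem of [5] assumes strong connectivity and $\nu_i/\alpha_i\ge\sum_k\omega_{ki}\nu_k/\alpha_k$ for all $i$. Summing over $i$ shows that these inequalities are equalities. We work near the simplest networks that satisfy them.

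**Definition 2.** A network is *homogeneous* if its agents have identical parameters and its ties $\omega_{ij}$, $i\ne j$, are positive and depend only on $j-i$ modulo $n$. It is *$\delta$-homogeneous* if each of $b_i,\alpha_i,\nu_i,\omega_{ij}$ is within a factor $1+\delta$ of its value in a homogeneous network with the same size and the same common threshold. △

Homogeneous networks are globally asymptotically stable by [5, Theorem 1].

We will also use a symmetry that we call *slowing down*. Multiplying $\rho$ and all $b_i$ by $\varsigma\in(0,1)$ turns a solution of (2) into $(v(\varsigma t),\varsigma w(\varsigma t))$. This preserves stability and $\delta$-homogeneity. For a bounded family of trajectories and small $\varsigma$, it gives $x<1$ and $y_i>0$.

## III. Stability and Slow Dynamics of Nearly Homogeneous Networks

### A. Preliminaries

Fix positive integers $q$ and $J$. For $m\in\mathbb Z_q$, let $s_m=2\pi m/q$ and $s_m^*=s_m+\pi/q$. These will be the phases of booms and troughs. Let $\mathcal K$ be the set of integers $k$ with $2q<k<(4J+2)q$. Let $\mathcal V$ be the space of functions

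$$V(s)=\operatorname{Re}\sum_{k\in\mathcal K}Z_ke^{\mathrm iks},\qquad \|V\|=\max_k|Z_k|.$$

For real vectors $B,C\in[-J,J]^{\mathbb Z_q}$, define

$$\mathcal I[B,C](s)=\Big(\frac1J\sum_{j=1}^J\cos4jqs\Big)\sum_m\big(B_m\mathcal F(s-s_m)+C_m\mathcal F(s-s_m^*)\big),\tag{3}$$

where $\mathcal F(s)=\big(\sin (qs)/(2q\sin(s/2))\big)^2$. This Fejér kernel has degree $2q-1$ and Fourier coefficients at most $1/(2q)$. Hence $\mathcal I[B,C]$ lies in $\mathcal V$ and has norm at most one. It equals $B_m$ at $s_m$ and $C_m$ at $s_m^*$, and its derivative vanishes at all of these points.

Fix such a function $\mathcal B=\mathcal I[B,C]=\operatorname{Re}\sum_{k\in\mathcal K}\beta_ke^{\mathrm iks}$, together with a large number $\Lambda$ and a small number $\sigma$. We write $P$ for a fixed polynomial in $q,J$, and $P_\Lambda$ for a fixed polynomial in $q,J,\Lambda$. These may change from line to line. They do not depend on $B$, $C$ or $\sigma$.

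**Assumption 1.** The number $1/\sigma$ is an integer, and $\Lambda\ge P$ and $1/\sigma\ge P_\Lambda$ for sufficiently large polynomials. △

This assumption holds from now on. Put $\epsilon=\sigma^4$ and $\mathcal K^+=\mathcal K\cup\{q,q+\epsilon\}$. The two added frequencies generate the booms, with gains

$$\beta_q=(-1+2\mathrm i)\Lambda,\qquad \beta_{q+\epsilon}=-4\mathrm i\Lambda.\tag{4}$$

### B. Aggregate Network Dynamics

Let $n=\sigma^{-9}$ and $h=2\pi\sigma^5$. Put $\Psi(s)=\sum_{k\in\mathcal K^+}\cos ks$ and $h_j=h(1+\sigma\Psi(jh))$ for $j\in\mathbb Z_n$, so that $\sum_jh_j=nh$. Define

$$(Qw)_j=\frac{w_{j+1}-w_j}{h_j}+\epsilon(\bar w-w_j),\qquad \bar w=\frac1{nh}\sum_lh_lw_l.$$

Each agent thus follows one neighbor closely and everyone else weakly. The first term generates a stochastic semigroup that preserves $\bar w$. Therefore

$$\|e^{tQ}w\|_\infty\le e^{-\epsilon t}\|w\|_\infty\quad\text{whenever }\bar w=0.\tag{5}$$

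**Lemma 1.** There are $\rho$ and $a$ for which (2) is $O(P_\Lambda\sigma)$-homogeneous and has the following property. Some $Q$-invariant subspace $E$ contains $\mathbf 1$ and $a$, and $\mathbb R\times E$ has linear coordinates $\ell,\eta\in\mathbb R$ and $z_k\in\mathbb C$, $k\in\mathcal K^+$, in which

$$\dot\ell=-\sigma(\phi+\eta),\qquad \dot\eta=\sigma\phi,\qquad \dot z_k=\lambda_kz_k+\epsilon\beta_k\phi,\qquad v=\ell+\operatorname{Re}\sum_kz_k.\tag{6}$$

Here $\lambda_k=\mathrm ik-\epsilon+O(P\epsilon\sigma)$.

*Proof:* On the disc $|\mu-\mathrm ik|\le1$, the map

$$\mu\mapsto\mathrm ik+\mu-\frac1{nh}\sum_j\ln(1+\mu h_j)$$

has values $\mathrm ik+O(k^2h)$ and derivative $O(kh)$. It is therefore a contraction, with a fixed point $\mu_k=\mathrm ik+O(k^2h)$. Since $knh\in2\pi\mathbb Z$, the sequence $e_j=\prod_{0\le l<j}(1+\mu_kh_l)$ has period $n$. Telescoping gives $\sum_jh_je_j=0$. So this sequence is an eigenvector of $Q$ with eigenvalue $\lambda_k=\mu_k-\epsilon$.

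Summing geometric series gives $\sum_{l<j}h_l=jh+O(P\sigma)$. Also $nh^2=O(\sigma)$, so $e_j=e^{\mathrm ikjh}+O(P\sigma)$. The numbers $k/\epsilon$ are distinct integers in $(0,n/2)$. Discrete orthogonality now gives

$$\sum_je_j=-\sigma\sum_j\Psi(jh)e_j=-\frac{n\sigma}2\big(1+O(P\sigma)\big).$$

Let $\mathbf e^k$ be this eigenvector normalized by $\mathbf 1^T\mathbf e^k=1$. Then $\|\mathbf e^k\|_\infty\le3/(n\sigma)$.

The eigenvalues $0,\lambda_k,\bar\lambda_k$ are distinct, so

$$w=\frac{\sigma\eta}n\mathbf 1-\operatorname{Re}\sum_k\lambda_kz_k\mathbf e^k$$

defines coordinates on an invariant subspace $E$. Set

$$a=\frac{\sigma^2}n\mathbf 1-\epsilon\operatorname{Re}\sum_k\lambda_k\beta_k\mathbf e^k,\qquad \rho=\sigma-\epsilon\operatorname{Re}\sum_k\beta_k.$$

Substitution in (2), with $\mathbf 1^Tw=\sigma\eta-\operatorname{Re}\sum_k\lambda_kz_k$, gives (6).

Replacing every $h_j$ by $h$ and every $a_j$ by $\sigma^2/n$ produces a homogeneous network. This changes each $a_j$ and each off-diagonal entry of $Q$ by a factor $1+O(P_\Lambda\sigma)$. The same then holds for the parameters in (1). ∎

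### C. Local Exponential Stability

**Lemma 2.** Every eigenvalue of the linearization of this network at the origin has real part less than $-\epsilon/10$.

*Proof:* By (5), it suffices to treat (6). Suppose that $s$ is an eigenvalue with $\operatorname{Re}s\ge-\epsilon/10$, and without loss of generality $\operatorname{Im}s\ge0$. An eigenvector with $v=0$ would vanish entirely. Hence $v\ne0$, which forces $s\ne0$, and

$$1+\frac\sigma s+\frac{\sigma^2}{s^2}=\frac\epsilon2\sum_{k\in\mathcal K^+}\Big(\frac{\beta_k}{s-\lambda_k}+\frac{\bar\beta_k}{s-\bar\lambda_k}\Big).\tag{7}$$

Each of the distances $|s-\sigma e^{\pm2\pi\mathrm i/3}|$ is at least $\sigma/3$, and hence at least $|s|/4$. The left side of (7) therefore has modulus at least $1/16$. It follows that $s=\mathrm ik+\epsilon\hat s$ for some $k\in\mathcal K\cup\{q\}$, with $|\hat s|\le P_\Lambda$ and $\operatorname{Re}\hat s\ge-1/10$.

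If $k\in\mathcal K$, then (7) gives $\beta_k/(\hat s+1)=2+O(P_\Lambda\sigma)$. This contradicts $|\beta_k|\le1$. If $k=q$, then (4) and (7) give

$$\Lambda\,\frac{1-\mathrm i-(1+2\mathrm i)\hat s}{(\hat s+1)(\hat s+1-\mathrm i)}=2+O(P_\Lambda\sigma).$$

The numerator vanishes only at $(-1-3\mathrm i)/5$. On $\operatorname{Re}\hat s\ge-1/10$, the reciprocal of the fraction is thus $-\hat s/(1+2\mathrm i)+O(1)$. We obtain $\hat s=-(1+2\mathrm i)\Lambda/2+O(1)$, a contradiction for large $\Lambda$. ∎

### D. Dynamics of the Booms

Away from the equilibrium, introduce a phase $\theta\in S^1=\mathbb R/2\pi\mathbb Z$, an amplitude $A>0$, a number $\zeta\in\mathbb C$ and a function $V\in\mathcal V$ by

$$z_q+z_{q+\epsilon}=\Lambda Ae^{\mathrm iq\theta},\qquad z_{q+\epsilon}=\Lambda(2-2\mathrm i+\zeta)e^{\mathrm iq\theta},\qquad z_k=Z_ke^{\mathrm ik\theta}\quad(k\in\mathcal K).\tag{8}$$

This is a $q$-fold covering. The same $z$ corresponds to $(\theta,V)$ and to $(\theta+s_m,V(\cdot-s_m))$.

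Let $\langle\cdot\rangle$ denote the mean over $S^1$, and put

$$U(s)=\Lambda A\cos qs+V(s),\quad R=e^U/\langle e^U\rangle,\quad R_k=\langle Re^{-\mathrm iks}\rangle,\quad u=\ell+\ln\langle e^U\rangle.$$

Then

$$v=u+U(\theta)-\ln\langle e^U\rangle.\tag{9}$$

Write $\gamma=(A-1,\zeta)$, $X=(\gamma,V)$ and $\chi=(u,\eta)$. We work in the region $\mathcal D$ where $|\gamma|\le1/2$, $\|V\|\le3$ and $|\chi|\le1$.

A prime denotes differentiation in the *slow time* $\epsilon t$. Define $\Omega$ by $\theta'=1/\epsilon+\Omega/q$, and let $\psi_k=\phi e^{-\mathrm ik\theta}$. Substituting (8) in (6) gives, up to errors $O(P_\Lambda\sigma)$,

$$\begin{aligned}
A'+\mathrm i\Omega A&=1-A+\mathrm i\zeta-(1+2\mathrm i)(\psi_q-1),\\
\zeta'&=(\mathrm i-1)\zeta-\mathrm i\Omega(2-2\mathrm i+\zeta)-4\mathrm i(\psi_q-1),\\
Z_k'&=-(1+\mathrm ik\Omega/q)Z_k+\beta_k\psi_k.
\end{aligned}\tag{10}$$

The imaginary part of the first line determines $\Omega$. We abbreviate (10) as $(\theta'-1/\epsilon,X')=G(X,\psi)$, where $G$ is real-affine in $\psi$.

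The next two lemmas average over $\theta$ and evaluate the averages. Their proofs are in the Appendix.

**Lemma 3.** After a change of variables that differs from the identity by $O(P_\Lambda\sigma)$, system (6) on $\mathcal D$ becomes

$$\begin{aligned}
\dot\chi&=\sigma\big[(1-e^u-\eta,\ e^u-1)+O(P_\Lambda\sigma)\big],\\
(\theta'-1/\epsilon,X')&=G\big(X,(e^uR_k)_k\big)+O(P_\Lambda\sigma).
\end{aligned}\tag{11}$$

These bounds hold in $C^r$ for each fixed $r$, with a polynomial that depends on $r$. The pointwise bounds remain valid if disturbances of size at most $\sigma^2$ are added to $\dot\ell$ and $\dot\eta$. Moreover, $e^v\le P_\Lambda$ on $\mathcal D$.

Put $V_m=V(s_m)$, $T_m=V(s_m^*)$ and $p_m=e^{V_m}/\sum_le^{V_l}$. The number $p_m$ is the relative size of boom $m$.

**Lemma 4.** The following hold on $\mathcal D$.

1. For $k\in\mathcal K\cup\{q\}$, the difference $R_k-\sum_mp_me^{-\mathrm iks_m}$ is $O(P\Lambda^{-1/2})$. For fixed $q,J$, it tends to zero with all of its $X$-derivatives as $\Lambda\to\infty$.
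2. We have $|R_q-1|=O\big((1+\max_m|\partial_sV(s_m)|)/\Lambda\big)$.
3. We have $\ln\langle e^U\rangle=\Lambda A+\max_mV_m+O(\ln\Lambda)$ and $\min U=-\Lambda A+\min_mT_m+O(1)$.

The implied constants in parts 2 and 3 are absolute.

Let $G_\infty(X)$ be $G$ evaluated at $\psi_k=\sum_mp_me^{-\mathrm iks_m}$. In this limit $\psi_q=1$, so $\gamma$ evolves autonomously. Its linearization at zero is

$$A'=1-A-\operatorname{Im}\zeta,\qquad \begin{pmatrix}\operatorname{Re}\zeta\\ \operatorname{Im}\zeta\end{pmatrix}'=\begin{pmatrix}-3&-1\\-1&-1\end{pmatrix}\begin{pmatrix}\operatorname{Re}\zeta\\ \operatorname{Im}\zeta\end{pmatrix},\tag{12}$$

with eigenvalues $-1$ and $-2\pm\sqrt2$, all less than $-1/2$. On $\gamma=0$ we have $\Omega=0$ and

$$V'=-V+\sum_lp_l\,\mathcal B(\cdot-s_l).\tag{13}$$

Evaluating (13) at the booms and troughs gives

$$V_m'=-V_m+\sum_lB_{m-l}p_l,\qquad T_m'=-T_m+\sum_lC_{m-l}p_l.\tag{14}$$

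### E. Encoding a Target System

Consider a system on $\mathbb R^d$ of the form

$$\xi'=-\xi+\sum_{j=1}^Nc_j\pi_j(\xi),\qquad \pi_j(\xi)=\frac{e^{\kappa_j\cdot\xi}}{\sum_le^{\kappa_l\cdot\xi}},\tag{15}$$

with $c_j,\kappa_j\in\mathbb R^d$. We require $\kappa_1,\dots,\kappa_d$ to be the coordinate vectors and $\kappa_N=0$.

Set $q=40N^6$, $m_j=j+3Nj^2+9N^3j^3$ and $S=\{m_1,\dots,m_N\}\subset\mathbb Z_q$. For a number $\Gamma>0$, let

$$B_{m_j-m_k}=(\kappa_j-\kappa_k)\cdot c_k,\qquad B_m=-\Gamma\quad(m\notin S-S).\tag{16}$$

From $V$ we read off $\xi_i=V_{m_i}-V_{m_N}$ for $i\le d$, and the deviations $D_j=V_{m_j}-V_{m_N}-\kappa_j\cdot\xi$. Let $\hat p$ be $p$ conditioned on $S$. Then $\hat p_{m_j}$ is proportional to $\pi_j(\xi)e^{D_j}$, and

$$\|p-\hat p\|_1\le2q\exp\Big(\max_{m\notin S}V_m-V_{m_N}\Big).\tag{17}$$

**Lemma 5.** The vector $B$ is well defined. For each $m\notin S$, at most two indices $k$ have $m-m_k\in S-S$. If $p$ is replaced by $\hat p$ in (14), then

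$$\xi'=-\xi+\sum_kc_k\hat p_{m_k},\qquad D'=-D.$$

*Proof:* A sum of three elements of $S$ lies in $(0,q)$. If two such sums agree, then reducing modulo $3N$, dividing, and reducing modulo $3N^2$ shows that the two triples of indices have equal power sums of degrees one, two and three. The triples therefore agree as multisets. In particular, the differences $m_j-m_k$ with $j\ne k$ are distinct and nonzero. Every pair with $j=k$ gives $B_0=0$, so (16) is consistent.

Suppose that $m=m_k+m_i-m_j\notin S$. Then $j\notin\{k,i\}$. Comparing two such representations by the property just proved shows that $m$ determines $j$ and $\{k,i\}$. This proves the second claim.

With $\hat p$ in place of $p$, we have

$$(V_{m_j}-V_{m_N})'=-(V_{m_j}-V_{m_N})+\kappa_j\cdot\sum_kc_k\hat p_{m_k},$$

which gives the third claim. ∎

## IV. Deciding Sustainability of Networked Resource Consumption

### A. A Robust Simulation

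Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. We arrange that it returns its head to the first cell before halting, and we regard halting configurations as fixed.

For a given input, encode configurations cell by cell as words in $\{\pm1\}^L$. The length $L$ is polynomial in the input length. Each bit of the successor map $\Phi$ depends on a bounded number of bits, and the first bit can be taken to be $+1$ exactly in accepting configurations. An accepting run takes at most $2^L$ steps. Extend $\Phi$ multilinearly to $[-1,1]^L$.

Let $\xi=(\mathsf a,\mathsf b,\mathsf c)\in\mathbb R^L\times\mathbb R^L\times\mathbb C=\mathbb R^d$ consist of two registers and a timer. Put $\operatorname{sat}(s)=\max(-1,\min(1,2s))$, applied entrywise, and $g_\pm=\max(0,\operatorname{sat}(\pm\operatorname{Re}\mathsf c))$. Define $f$ by

$$\begin{aligned}
f_{\mathsf a}&=(1-g_-)\operatorname{sat}\mathsf a+g_-\operatorname{sat}\mathsf b,\\
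f_{\mathsf b}&=(1-g_+)\operatorname{sat}\mathsf b+g_+\Phi(\operatorname{sat}\mathsf a),\\
f_{\mathsf c}&=(1+\mathrm i/10)\,\mathsf c/\max(|\mathsf c|,1/2).
\end{aligned}$$

Let $\xi^0$ have the initial configuration in both registers and $\mathsf c=-1$.

**Lemma 6.** Suppose that $\|\xi(0)-\xi^0\|_\infty\le0.01$. For as long as $\|\xi'+\xi-f(\xi)\|_\infty\le0.01$, we have $\|\xi\|_\infty\le1.1$ and the following. If the machine rejects, then $\xi_1\le-1/2$ throughout. If it accepts, then $\xi_1\ge1/2$ from slow time $80(2^L+1)$ on.

*Proof:* The first bound follows from $\|f\|_\infty\le1.005$. In polar coordinates, $|\mathsf c|$ stays in $[0.98,1.02]$ and its argument increases at a rate in $[0.08,0.12]$. A turn thus takes less than $80$ time units.

Say that a register *holds* a word if each entry has the sign of the corresponding bit and modulus at least $1/2$. It keeps holding the word while its part of $f$ equals that word.

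Suppose that $\mathsf a$ holds a configuration at the start of a half-turn with $\operatorname{Re}\mathsf c\ge0$. It holds it throughout this half-turn, since $g_-=0$. While $|\arg\mathsf c|\le1$ we have $g_+=1$, and this lasts more than $16$ time units. Hence $\mathsf b$ comes to hold the successor configuration, and keeps it through the next half-turn. During that half-turn, the same argument copies it to $\mathsf a$.

Each turn therefore performs one step. In a rejecting run, the first components of $f_{\mathsf a}$ and $f_{\mathsf b}$ always equal $-1$. In an accepting run, both registers hold the accepting configuration after at most $2^L+1$ turns, and keep it. ∎

In the rest of this section, constants do not depend on the input.

**Lemma 7.** There is an integer constant $K\ge1$ with the following property. If $N$ is a sufficiently large constant multiple of $L$, one can compute in polynomial time a system (15), with $\|\kappa_j\|_1=O(1)$ and $\|c_j\|_\infty=O(N)$, and an index $j_*$, such that on $[-2,2]^d$:

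1. $\|\sum_jc_j\pi_j-f\|_\infty\le0.005$ and $|N^{-1}\sum_je^{\kappa_j\cdot\xi}-1|\le0.001$;
2. $e^{\kappa_j\cdot\xi}\le K$ for all $j$ when $\xi_1\le0$;
3. $e^{\kappa_{j_*}\cdot\xi}\ge12K$ when $\xi_1\ge1/2$.

*Proof:* Each component of $f$ is one of finitely many continuous functions of boundedly many coordinates. By the Stone–Weierstrass theorem, approximate each of these functions, once and for all, within $0.002$ by a rational polynomial in the exponentials of its arguments. This approximates $f$ by a sum $\sum_j\tilde c_je^{\kappa_j\cdot\xi}$ of $O(L)$ terms.

Add the coordinate vectors as exponents with zero coefficients, and let $K$ bound all of these exponentials on the cube. Add a term $j_*$ with zero coefficient and exponential $e^{K_*\xi_1}$, where the integer $K_*$ satisfies $e^{K_*/2}\ge12K$. Finally, pad the list to length $N$ with zero exponents and zero coefficients, reorder it, and put $c_j=N\tilde c_j$. If $N/L$ is large, the second inequality in part 1 holds, and it implies the first. ∎

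### B. Tracking by a Network

Apply Section III to this system with

$$\Gamma=N^2,\qquad J=N^4,\qquad C_0=-N^4,\qquad C_m=0\quad(m\ne0).$$

By (14), a large boom now deepens the trough that follows it. Let $H=O(N)$ bound all $|B_{m_j-m_k}|$ and $|\kappa_j\cdot\xi^0|$. We take $N$ large throughout.

Choose $\Lambda=N^{k_1}$ and then $\sigma=N^{-k_2}$, with fixed integers $k_1,k_2$. We take them large enough that Assumption 1 holds and that the pointwise bounds of Section III satisfy $P\Lambda^{-1/2}\le N^{-4}$ and $P_\Lambda\sigma\le\Lambda^{-2}$.

The initial state is $\theta=0$, $\gamma=0$, $\chi=0$ and $V=\mathcal I[B^0,0]$. Here $B^0_{m_j}=\kappa_j\cdot\xi^0$, and $B^0_m=-\Gamma$ for $m\notin S$.

**Lemma 8.** Allow errors of size at most $\sigma^2$ in $\ell(0),\eta(0)$ and in $\dot\ell,\dot\eta$. For as long as these bounds hold, the solution of (6) stays in the interior of $\mathcal D$. In the variables of Lemma 3, $\xi$ satisfies the hypotheses of Lemma 6, and

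$$A=1+O(1/\Lambda),\qquad \max_mV_m=O(N),\qquad T_m'=-T_m-N^4p_m+O(N^{-3}).$$

Moreover, $Np_{m_j}$ is within a factor two of $e^{\kappa_j\cdot\xi}$, and $Np_m\le1$ for $m\notin S$.

*Proof:* The following inequalities hold strictly at time zero:

$$|\chi|\le\Lambda^{-1},\qquad |\gamma|\le\Lambda^{-1/2},\qquad \|V\|\le2,\qquad |\partial_sV(s_m)|\le1,$$

$$|V_{m_j}|\le H+1,\qquad V_m\le-\Gamma/4\ \ (m\notin S),\qquad |D_j|\le N^{-2},\qquad \|\xi\|_\infty\le2.$$

We show that, while all of them hold, each holds with a margin.

The unperturbed equation for $\chi$ in (11) is exponentially stable at zero. A quadratic Lyapunov function gives $|\chi|=O(\Lambda^{-2})$. Part 2 of Lemma 4 then gives $e^uR_q=1+O(1/\Lambda)$. Thus $\gamma$ obeys an $O(1/\Lambda)$ perturbation of a fixed system with the stable linearization (12). It follows that $\gamma$ and $\Omega$ are $O(1/\Lambda)$.

By part 1 of Lemma 4, equation (13) now holds with an error $O(N^{-3})$, both in $\|\cdot\|$ and in $C^1(S^1)$. Since $\|\mathcal B\|\le1$ and $\partial_s\mathcal B(s_m)=0$, we get $\|V\|\le1+O(N^{-3})$ and $\partial_sV(s_m)=O(N^{-3})$.

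By (17), $\|p-\hat p\|_1\le2qe^{H+1-\Gamma/4}$, which is smaller than every fixed power of $1/N$. We may therefore replace $p$ by $\hat p$ in (14). This gives $|V_{m_j}|\le H+O(N^{-3})$ and, by Lemma 5, $D_j=O(N^{-3})$.

Next, $\hat p_{m_j}=\pi_j(\xi)(1+O(N^{-2}))=O(1/N)$. For $m\notin S$, Lemma 5 therefore gives $V_m'\le-V_m+H+1-\Gamma/2$, and so $V_m\le-\Gamma/3$. Finally,

$$\xi'=-\xi+\sum_jc_j\pi_j(\xi)+O(1/N).$$

By Lemma 7, the hypotheses of Lemma 6 hold, and $\|\xi\|_\infty\le1.1$.

Hence none of the inequalities can fail. The remaining assertions follow from these estimates and part 1 of Lemma 7. ∎

### C. The Hardness Theorem

**Theorem 1.** The following problem is PSPACE-hard under polynomial-time many-one reductions. Given a network, an initial state $(v(0),w(0))$, a window and a horizon $t_{\max}$, all specified by rational numbers in binary, decide whether the trajectory is sustainable over $[0,t_{\max}]$.

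There is a constant $c>0$ such that, for every fixed $\delta>0$, the problem remains PSPACE-hard under all of the following promises:

1. the network is $\delta$-homogeneous, and its equilibrium is locally exponentially stable and lies in the window;
2. $0<x(t)<1$ and $y_i(t)>0$ for all $i$ and all $t\ge0$;
3. either the trajectory stays in the window for all $t\ge0$, or $v(t)\le v_{\min}-n^c$ at some time $t\le t_{\max}$.

*Proof:* The network above has $n=N^{9k_2}$ agents. Its parameters and initial state are obtained by elementary operations from the fixed points in Lemma 1, and contraction computes those fixed points. In polynomial time we can thus approximate $\rho$, $a$, the off-diagonal entries of $Q$ and the initial state to within $2^{-n^2}$. We keep $Q\mathbf 1=0$. The resulting rational network is $\delta$-homogeneous for large $N$.

Rounding preserves stability. For matrices $M,\tilde M$ of order $k$, every eigenvalue of $\tilde M$ is within $(\|M\|_2+\|\tilde M\|_2)^{1-1/k}\|M-\tilde M\|_2^{1/k}$ of an eigenvalue of $M$ [15]. For our two linearizations this distance is exponentially small in $n$, so Lemma 2 applies with room to spare.

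Rounding also preserves tracking. The rounded trajectory solves the unrounded system (2) with disturbances $\Delta_0$ in $\dot v$ and $\Delta$ in $\dot w$. Write $w=w^E+w^\perp$, where

$$\dot w^E=a\phi+Qw^E+\bar\Delta\mathbf 1,\qquad \dot w^\perp=Qw^\perp+\Delta-\bar\Delta\mathbf 1.$$

Split the initial error in the same way, so that $w^E\in E$ and $\overline{w^\perp}=0$. While $(v,w^E)$ lies in $\mathcal D$ and $\|w^\perp\|_\infty\le1$, we have $|\phi|\le P_\Lambda$ and $\|w^E\|_\infty\le1$. The disturbances are then exponentially small in $n$, and by (5) so is $w^\perp$. The pair $(v,w^E)$ solves (6) with errors $\Delta_0-\mathbf 1^Tw^\perp$ in $\dot\ell$ and $n\bar\Delta/\sigma$ in $\dot\eta$. Both are below $\sigma^2$. By Lemma 8 and continuity, these statements hold for all time.

By (9), part 3 of Lemma 4 and Lemma 8,

$$v\ge-2\Lambda+\min_mT_m-O(N)\ \text{ always},\qquad v=-2\Lambda+T_m+O(N)\ \text{ when }\theta=s_m^*.$$

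Set $v_{\min}=-2\Lambda-3KN^3$.

If the machine rejects, Lemmas 6–8 give $Np_m\le2K$ for all $m$ and all times. Hence $T_m\ge-2KN^3-1$, and $v>v_{\min}$ forever.

If it accepts, let $m=m_{j_*}$. From slow time $80(2^L+1)$ on, we have $Np_m\ge6K$. Since $T_m\le1$ always, we have $T_m\le-5KN^3$ from two slow time units later. The phase passes through $s_m^*$ within one further unit. At that moment $v\le v_{\min}-N^3$, and $N^3=n^c$ with $c=1/(3k_2)$.

In both cases $v\le\ln P_\Lambda<N$, $\|w\|_\infty\le2$ and $|\dot v|\le3n$. Slowing down by $\varsigma=n^{-2}$ gives promise 2 and $|\dot v|<1$. Take

$$v_{\max}=N,\qquad d_{\max}=-d_{\min}=1,\qquad t_{\max}=\frac{80(2^L+1)+3}{\epsilon\varsigma}.$$

The instance is sustainable exactly when the machine rejects. Since PSPACE is closed under complement, the theorem follows. ∎

By promise 3, the problem with an infinite horizon is PSPACE-hard as well.

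## V. Universality of Networked Resource Consumption

### A. Preliminaries

Let $r\ge1$ be an integer. A compact invariant $C^r$ manifold without boundary is *$r$-attracting* if there are rates $\lambda_\perp>r\lambda_\parallel\ge0$ with two properties. The linearized flow on its tangent bundle is $O(e^{\lambda_\parallel|t|})$ for all $t$. The induced flow on its normal bundle is $O(e^{-\lambda_\perp t})$ for $t\ge0$. We use the following standard result.

**Lemma 9** ([16], [17, Theorem 4.1])**.** An $r$-attracting manifold is asymptotically stable. Every sufficiently small $C^r$ perturbation of the vector field has a locally unique $r$-attracting manifold nearby. As the perturbation tends to zero, this manifold converges to the original in $C^r$, and its rates can be taken arbitrarily close to the original rates. The same holds for diffeomorphisms. ∎

Three related facts will be used.

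**(P1)** Suppose that a manifold is $r$-attracting within an invariant submanifold whose own normal directions contract at rate $\lambda_1>r\lambda_\parallel$. Then it is $r$-attracting in the whole space, with any normal rate slightly below $\min(\lambda_\perp,\lambda_1)$. This holds because the normal linearization is block triangular.

**(P2)** Suppose that $r\lambda_\parallel<1$ and that we adjoin variables $Y'=-Y+g$, with $g$ a smooth function of the old variables. Then the manifold lifts to an $r$-attracting graph. Indeed, rescaling $Y$ makes the coupling small, and Lemma 9 applies. On the graph, $Y(t)=\int_0^\infty e^{-s}g(t-s)\,ds$, with $g$ evaluated along the trajectory.

**(P3)** Suppose that a field does not depend on a coordinate $\theta\in S^1$. Then Lemma 9 remains valid if we add a rotation $\omega\partial_\theta$ as well as a small perturbation, uniformly for large $\omega$. To see this, choose $t_\omega\to1$ with $\omega t_\omega\in2\pi\mathbb Z$. Passing to the rotating frame shows that the time-$t_\omega$ map is $C^r$-close to the original time-one map. Apply Lemma 9 to these maps. Local uniqueness gives invariance under the flow.

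### B. Realizing Arbitrary Flows

**Theorem 2.** Let $F$ be a smooth vector field on a compact smooth submanifold $M\subset\mathbb R^d$ without boundary. Let $r\ge1$ and $\delta>0$. There is a $\delta$-homogeneous network with a locally exponentially stable equilibrium and an $r$-attracting manifold diffeomorphic to $M\times S^1$, on which the following hold.

1. In suitable $C^r$ coordinates $(\xi,\theta)\in M\times S^1$,
$$\dot\xi=\tau\big(F(\xi)+e_1(\xi,\theta)\big),\qquad \dot\theta=\omega+\tau e_2(\xi,\theta),$$
where $\|e_1\|_{C^r},\|e_2\|_{C^r}<\delta$ and the constants satisfy $0<\tau<\delta\omega$.
2. The state $\xi$ can be read from the stock. There are phases $\theta_0,\dots,\theta_d$ such that, if they are visited at times $t_0,\dots,t_d$ within one turn, then
$$\big|\ln\big(x(t_i)/x(t_0)\big)-\xi_i(t_0)\big|<\delta\qquad(1\le i\le d).$$
3. We have $0<x<1$ and $y_i>0$ for all $i$.

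*Proof:* Let $\Pi$ be the nearest-point projection onto $M$, and consider

$$\xi'=-\xi+\Pi\xi+\tau_0F(\Pi\xi)$$

near $M$. The distance to $M$ decays exactly as $e^{-t}$. Fix $\tau_0>0$ so small that $M$ has tangential rate less than $1/(4r)$.

In each step below, we use $\Pi\xi$ as the coordinate on the invariant manifold. Each perturbation can be made arbitrarily small once the earlier choices are fixed. We can thus keep the induced field as $C^r$-close to $\tau_0F$ as we wish. We also keep the normal rate above $1/2$ and the tangential rate below $1/(2r)$, in slow time.

*Step 1: A system of the form (15).* List each $\kappa\in\{0,\dots,L\}^d$ exactly $4\prod_i\binom L{\kappa^{(i)}}$ times, where $\kappa^{(i)}$ is its $i$th entry. Then every $\pi_j$ is at most $1/4$. Summing $\pi_j$ over the copies of one $\kappa$ gives a tensor Bernstein basis polynomial in the variables $e^{\xi_i}/(1+e^{\xi_i})$. As $L$ varies, these polynomials span a dense subspace of $C^r$ on compact sets. Choose $\sum_jc_j\pi_j$ close to $\Pi+\tau_0F\circ\Pi$ near $M$, and apply Lemma 9.

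*Step 2: The boom equations.* Define $B$ by (16). In the first equation of (14), use the coordinates $\xi$, $(D_j)_{d<j<N}$, $V_{m_N}$, and $Y_m=V_m/\Gamma$ for $m\notin S$. Let $\Gamma\to\infty$ on the open set where all $Y_m<-1/4$. By Lemma 5, the field converges locally, with all derivatives, to

$$\xi'=-\xi+\sum_kc_k\hat p_{m_k},\qquad D'=-D,$$

$$V_{m_N}'=-V_{m_N}-\sum_k(\kappa_k\cdot c_k)\hat p_{m_k},\qquad Y_m'=-Y_m-\sum_{k:\,m-m_k\notin S-S}\hat p_{m_k}.$$

By (P1) and (P2), the manifold from Step 1 lifts to this system, with $D=0$. Lemma 5 and $\pi_j\le1/4$ give $Y_m\le-1/2$ on it. It persists for large $\Gamma$. Fix $\Gamma$ so large that, on the manifold, $S$ is exactly the set of positions of the $N$ largest values $V_m$.

*Step 3: The field $G_\infty$.* Take $C=0$ and an integer $J\ge\max_m|B_m|$. By (3), the values $V_m$ can be completed to linear coordinates on $\mathcal V$. Fact (P2) lifts the manifold to (13). On the lift, $V$ is an average of translates of $\mathcal B$, so $\|V\|\le1$. By (12) and (P1), setting $\gamma=0$ gives an $r$-attracting manifold $\mathcal M$ in the $X$-variables. Since $\Omega=0$ on it, $S^1\times\mathcal M$ is $r$-attracting for $G_\infty$.

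*Step 4: The network.* By Lemma 4, we can fix $\Lambda$ so that $G(X,(R_k)_k)$ is as close to $G_\infty$ in $C^r$ as needed. Now let $\sigma\to0$.

We first eliminate $\chi$. Multiply $\dot\theta-1$, $\dot X$ and the error in $\dot\chi$ in (11) by a cutoff in $X$ that equals one near $\mathcal M$. We may then regard $X$ as ranging over a torus. In the time $\sigma t$, the system is a $C^r$-small perturbation of a fast rotation in $\theta$, a constant $X$, and the stable planar equation for $\chi$. By (P3), it has an invariant graph $\chi=\chi_\sigma(\theta,X)$, with $\chi_\sigma\to0$ in $C^r$. In the time $t$, this graph attracts at a rate of at least $\sigma/4$, which exceeds $\epsilon$.

On the graph and near $\mathcal M$, the slow-time system is a $C^r$-small perturbation of $G_\infty+\epsilon^{-1}\partial_\theta$. A second use of (P3) gives an invariant manifold near $S^1\times\mathcal M$, where the cutoff equals one. In the coordinates $(\Pi\xi,\theta)$ it satisfies part 1, with $\tau=\epsilon\tau_0$ and $\omega=1$.

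The covering (8) is injective on this manifold. Two points with the same image would have profiles $V$ that differ by a shift $s_m$. Step 2 then gives $S+m=S$. Since the nonzero differences in $S$ are distinct, $m=0$. By (5) and (P1), the image is $r$-attracting for the full network. Lemmas 1 and 2 give $\delta$-homogeneity and local stability.

During one turn, $U$ changes by $o(1)$ and $u=o(1)$ as $\sigma\to0$. Take $\theta_0=s_{m_N}$ and $\theta_i=s_{m_i}$. Equation (9) gives $v(t_i)-v(t_0)=V_{m_i}-V_{m_N}+o(1)$, which proves part 2. Slowing down gives part 3. ∎

**Corollary 1.** Let $k\ge1$ and $\delta>0$. Among $\delta$-homogeneous networks with a locally exponentially stable equilibrium, one has at least $k$ stable periodic orbits. Another has a compact attracting manifold along every trajectory of which a $k$-dimensional space of perturbations grows exponentially.

*Proof:* For the first claim, let $M$ consist of $k$ points. For the second, let $F$ generate the suspension of a product of $k$ hyperbolic automorphisms of the two-torus. The product of this flow with a rotation has a strictly invariant expanding cone field of dimension $k$. This cone field persists for small $C^1$ errors in part 1 of Theorem 2, uniformly in the rotation speed. ∎

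## VI. Discussion

### A. Stability and Sustainability

Local exponential stability of (2) can be decided in polynomial time by solving a Lyapunov equation. Theorem 1 shows that sustainability remains PSPACE-hard after this test has been passed. This makes precise the distinction between the two notions drawn in [5].

A necessary and sufficient criterion with certificates of polynomial length, checkable in polynomial time, would imply NP = PSPACE. The same is true of certificates of unsustainability. Unless these classes coincide, every sufficient condition of this kind must miss some sustainable instances, even among nearly identical agents.

The behavior in Theorem 2 does not need exact tuning. By Lemma 9, the attracting manifold persists on an open set of parameters of (1), including unequal thresholds. The extra phase cannot be dropped in general. A network with positive ties has at most one equilibrium with $x>0$, so it cannot reproduce a field with two nondegenerate zeros.

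### B. Limitations

These are worst-case results. The networks are large and grow as $\delta$ decreases, so there is no conflict with robustness of stability at a fixed size. The stock passes through very deep troughs between booms, and the windows in Theorem 1 are correspondingly wide. We have not proved hardness for a fixed narrow window, or for notions of sustainability that quantify over all initial states.

## VII. Conclusion

One logistic resource and linear imitation among sufficiently many nearly identical agents can carry out polynomial-space computations. They can also approximate any smooth flow on a closed manifold, up to a time scale and one rotating phase. Both can happen alongside a locally stable equilibrium. Unless NP = PSPACE, an exact and efficiently checkable criterion for sustainability must therefore restrict the networks or the windows further.

## Appendix

*Proof of Lemma 3:* We work on a slightly larger region than $\mathcal D$. There $|\partial_sU|\le P_\Lambda$, so $\langle e^U\rangle\ge e^{\max U}/P_\Lambda$. Hence $R\le P_\Lambda$ and $e^v=e^uR(\theta)\le P_\Lambda$. The $X$-derivatives of $\ln\langle e^U\rangle$ are cumulants, under the density $R$, of functions bounded by $\Lambda$. Every derivative of $\phi$ of fixed order is therefore $O(P_\Lambda)$.

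Write $\Xi=(\theta,X)$. By (6) and (10),

$$\dot\Xi=(1,0)+\epsilon\big(g_1+O(P_\Lambda\sigma)\big),\qquad \dot\chi=\sigma\big(g_2+O(P_\Lambda\epsilon/\sigma)\big),$$

where $g_1=G(X,\psi)$ and $g_2=(-\phi-\eta,\phi)$. The last error comes from differentiating $\ln\langle e^U\rangle$. The means over $\theta$ are

$$\langle g_1\rangle=G\big(X,(e^uR_k)_k\big),\qquad \langle g_2\rangle=(1-e^u-\eta,\ e^u-1).$$

Let $\tilde g_i$ be the integral of $g_i-\langle g_i\rangle$ from $0$ to $\theta$, with the other variables fixed. It is periodic in $\theta$. Since $\dot\theta-1$, $\dot X$ and $\dot\chi$ are $O(P_\Lambda\sigma)$, its derivative along solutions is $g_i-\langle g_i\rangle+O(P_\Lambda\sigma)$.

Take $\Xi-\epsilon\tilde g_1$ and $\chi-\sigma\tilde g_2$ as the new variables. The oscillating terms cancel. Replacing the old variables by the new ones in $\langle g_i\rangle$ costs $O(P_\Lambda\sigma)$, which gives (11). The derivative bounds above give the same estimates in $C^r$. Disturbances of size $\sigma^2$ in $\dot\ell,\dot\eta$ affect only $\dot\chi$ in the old variables, and they are absorbed in the stated errors. ∎

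*Proof of Lemma 4:* Let $W$ be a random variable on $[-\pi/q,\pi/q]$ with density proportional to $e^{\Lambda A\cos qW}$. For a smooth periodic function $g$,

$$\langle e^Ug\rangle=\langle e^{\Lambda A\cos qs}\rangle\,\frac1q\sum_m\mathbb E\big[e^{V(s_m+W)}g(s_m+W)\big].\tag{18}$$

We have $2t^2/\pi^2\le1-\cos t\le t^2/2$ on $[-\pi,\pi]$. So the prefactor in (18) is comparable to $e^{\Lambda A}/\sqrt\Lambda$, and $q\sqrt\Lambda\,W$ has density $O(e^{-t^2/\pi^2})$. Also $|\partial_sV|$ and $|\partial_s^2V|$ are at most $P$. For $\Lambda\ge P^2$, it follows that

$$\mathbb E\big[e^{P|W|}-1\big]=O(P\Lambda^{-1/2}),\qquad \mathbb E\big[(1-\cos qW)e^{P|W|}\big]=O(1/\Lambda).$$

Dividing (18) by its version with $g=1$ yields

$$\langle Rg\rangle=\sum_mp_mg(s_m)+O\big(P\Lambda^{-1/2}\|g\|_{C^1}\big),\qquad 1-\operatorname{Re}R_q=O(1/\Lambda).\tag{19}$$

This proves the estimate in part 1. Since $\langle R\,\partial_sU\rangle=0$, we have $\Lambda Aq\langle R\sin qs\rangle=\langle R\,\partial_sV\rangle$. Applying (19) with $g=\partial_sV$ proves part 2.

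For the derivatives in part 1, complexify the real coordinates of $X$. Substituting $s=s_m+t/(q\sqrt\Lambda)$ in each cell, dominated convergence gives

$$\sqrt\Lambda\,e^{-\Lambda A}\langle e^Ug\rangle\to\frac1{q\sqrt{2\pi A}}\sum_me^{V_m}g(s_m),$$

locally uniformly for $\operatorname{Re}A>0$. For $g=1$, the limit does not vanish near the real domain. The ratios $R_k$ thus converge uniformly on a complex neighborhood of that domain. Cauchy's estimates give convergence of all derivatives.

The first formula in part 3 follows from (18) with $g=1$ and $q\le\Lambda$. For $|t|\le\pi/q$,

$$U(s_m^*+t)\ge-\Lambda A+T_m+\Lambda t^2/\pi^2-P|t|\ge-\Lambda A+T_m-O(1).$$

Together with $U(s_m^*)=-\Lambda A+T_m$, this proves the second. ∎
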